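# Exact Nash-Equilibrium Play in Aggregative Games under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the players of an aggregative game protect their cost functions with a finite privacy budget and still reach the exact Nash equilibrium? If their iterates must converge to it, they cannot. We show that they can nevertheless *play* it exactly. For games with analytic reply maps and interior equilibria, we give a mediator-free algorithm whose action profile has exactly the joint distribution prescribed by the equilibrium. It is $\epsilon$-differentially private against an adversary who sees every message and every action, and $\epsilon$ does not depend on the number $m$ of players. Each player sends one data-dependent message, and the expected work per player is bounded in $m$. The privacy loss has the order that is unavoidable even with a trusted mediator. We also prove a converse: when players with constant replies may take part, a bounded budget is possible if and only if the reply maps are uniformly analytic. Capacity limits can raise the optimal budget to $(1+o(1))\ln m$.

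## I. Introduction

In an aggregative game, a player's cost depends on its own strategy and on the average strategy of the population. Route choice and Cournot competition are standard examples. Without a mediator, the players find the equilibrium by exchanging messages [2], and these messages can expose their costs.

Differentially-private distributed algorithms limit this exposure but reach only a neighborhood of the equilibrium [3], [4]. Private mechanisms with a mediator also return approximate equilibria [5], [6]. Wang and Nedić [1] sought to remove the trade-off. They asked for the exact equilibrium together with a finite budget of pure differential privacy, with no mediator, with all messages observed, and with arbitrary changes of one player's cost protected. For convergence of the iterates, these demands are incompatible (Proposition 1). Nozari, Tallapragada and Cortés [7] found this obstruction for consensus and settled for an unbiased average. A related impossibility result for polymatrix games appears in [8].

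This paper keeps all the demands of [1] and changes the object that must be exact. A mixed equilibrium is a probability distribution over action profiles, and players can sample from it without learning it. We make the privacy noise supply part of the randomness that the equilibrium calls for anyway. Sampling from a privately estimated equilibrium does not achieve this, since the common estimation error correlates all the actions.

The closest earlier tools remove privacy noise in expectation, from the inversion of randomized response [9] to recent unbiased estimators of general functions [10], [11]. Such estimators use signed weights, whose total variation grows exponentially in $m$ when all $m$ players add a fixed amount of noise. To sample, we must show that the estimates of exponentially many, exponentially small probabilities are all positive, for every outcome of the noise. Work on private sampling such as [12] allows an error in total variation. Our characterization resembles the theorem of Nacu and Peres [13] that fast exact simulation of one coin from another corresponds to analyticity. The proofs borrow randomized truncation of series [14], shrinking domains from the Cauchy–Kovalevskaya theorem [15], and zero-freeness and cluster expansions from statistical mechanics [16], [17].

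**Contributions:**

1. We give a mediator-free algorithm that draws an exact sample of the equilibrium with $O(m)$ expected operations (Theorem 1) and a pure privacy budget independent of $m$ (Theorem 2). The private costs may range over an infinite-dimensional family, and the coupling need not be weak. To our knowledge, no earlier mediator-free algorithm gives exact equilibrium play in such games with a finite budget.

2. The privacy loss between two inputs is at most a constant times their distance. We show that a trusted mediator cannot improve this order (Proposition 2).

3. We prove that analyticity is necessary for a bounded budget, for all algorithms with any number of rounds (Theorem 3). For a game with capacity limits, we determine the optimal budget up to $O(\ln\ln m)$ (Proposition 3).

Sec. II sets up the problem. Sec. III presents and analyzes the algorithm. Sec. IV proves the converse, Sec. V treats two examples, and Sec. VI concludes.

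**Notations:** We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $K^\circ$ for the interior of $K$. A bar over an indexed family denotes its average. In a Banach space, $B(t)$ is the open ball of radius $t$ about $0$. The unit mass at $y$ is $\delta_y$, the total variation of a measure $\nu$ is $\|\nu\|$, and $*$ is convolution. The principal logarithm is $\operatorname{Log}$. Positive constants $c,C$ may change from line to line. They never depend on $m$ or on the players' inputs.

## II. Problem Formulation and Preliminaries

### A. On Aggregative Games

There are $m\ge2$ players. Player $i$ chooses a strategy $x_i$ in a polytope $K\subset\mathbb R^d$ with nonempty interior and pays $f_i(x_i,\bar x)$. We describe the player by its *reply map* $b_i:K\to K$, meaning that $x_i$ is a best response exactly when $x_i=b_i(\bar x)$. In the setting of [1], $b_i(u)$ is the rest point of player $i$'s projected-gradient step when its estimate of the average is frozen at $u$, provided that this point is unique.

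Let $K_r$ be the set of points of $K$ at distance at least $r$ from the boundary.

**Assumption 1.** The reply maps belong to a public family $\mathcal B$. There are $r,L>0$ and $\gamma\in(0,1]$ such that every $b\in\mathcal B$ maps $K$ into $K_r$, is $L$-Lipschitz, and satisfies
$$\langle b(u)-b(u'),u-u'\rangle\le(1-\gamma)|u-u'|^2 .$$

Every such $b$ is the reply map of some cost, for example $|x_i-b(\bar x)|^2$. We therefore treat $b_i$ as player $i$'s private input.

The properties in Assumption 1 pass to the convex hull $\operatorname{conv}\mathcal B$. By Brouwer's theorem and monotonicity, each $b\in\operatorname{conv}\mathcal B$ has a unique fixed point $u(b)\in K_r$, and
$$|u(b)-u(b')|\le\gamma^{-1}\sup_{K_r}|b-b'|. \tag{1}$$
The game thus has the unique Nash equilibrium $x_j^*=b_j(u(\bar b))$, $j\in[m]$.

**Assumption 2.** A strategy $x\in K^\circ$ is played by drawing an action $a$ from a finite set $A\subset K$ with probability $p(a|x)$. Each $p(a|\cdot)$ is positive and real-analytic on $K^\circ$, and $\sum_a p(a|x)\,a=x$.

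In the main case, $K$ is a simplex of mixed strategies, $A$ is its vertex set, and $p(a|x)$ is a coordinate of $x$. On any polytope, one may use the maximum-entropy distribution on the vertices with mean $x$.

**Definition 1.** An algorithm achieves *exact play* if, for all inputs in $\mathcal B^m$, it produces each action profile $(a_1,\dots,a_m)$ with probability $\prod_jp(a_j|x_j^*)$.

**Definition 2.** The family $\mathcal B$ is *uniformly analytic* on a compact subset of $K^\circ$ if its members extend holomorphically, with a common bound, to a common complex neighborhood of that set.

### B. On Differential Privacy

A *distributed algorithm* produces a finite or infinite sequence of messages, the *transcript* $\mathcal O$. The players speak in a fixed order and hold independent random seeds. Each message is a Borel function of the sender's input, its seed and the earlier messages. Each player's output is a Borel function of its input, its seed and $\mathcal O$. This covers algorithms on a graph whose links are all observed. Conversely, relaying implements any such algorithm on any connected graph.

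**Definition 3.** Two games are *adjacent* if they differ in one player's input, which may change arbitrarily within $\mathcal B$. An algorithm is *$\epsilon$-differentially private* if
$$\mathbb P[\mathcal O\in O]\le e^\epsilon\,\mathbb P'[\mathcal O\in O] \tag{2}$$
for all adjacent games and all measurable $O$. We write $\epsilon_m^*(\mathcal B)$ for the infimum of $\epsilon$ over algorithms that achieve exact play.

The next fact is standard; see [18] for its use in privacy lower bounds.

**Lemma 1.** If the inputs are drawn independently, then the $m$ pairs (input, seed) are conditionally independent given $\mathcal O$.

*Proof.* Given the earlier messages, a new message is a function of its sender's pair alone. Conditioning on it therefore changes only one factor of a product law. Induction covers finite transcripts, and martingale convergence covers infinite ones. ∎

**Proposition 1.** Consider an $\epsilon$-differentially private algorithm and two games that differ in player $i$. The joint outputs of the other players satisfy (2). In particular, if the iterates of a player $j\ne i$ converge in probability to its equilibrium strategy in both games, then these two strategies coincide.

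*Proof.* Choose between the two inputs of player $i$ by a fair coin. By Lemma 1, the law of the other outputs given $\mathcal O$ does not depend on the coin, so (2) passes to them. If the two limits differed, the probability that player $j$'s iterate lies near the first limit would tend to $1$ in one game and to $0$ in the other. ∎

**Remark 1.** This proof uses no assumption on the game. Hence [1, Theorem 2] cannot hold with unrestricted adjacency. Its sensitivity bound takes the iterates of the two games to be equal, which fails once their pseudo-gradients differ. Proposition 1 does not rule out narrower adjacency relations that leave the equilibrium unchanged.

Proposition 1 also explains why we consider interior equilibria: under exact play, the set of actions that one player uses cannot depend on another player's input.

## III. A Differentially-Private Distributed Algorithm for Exact Equilibrium Play

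Throughout this section, Assumptions 1 and 2 hold and $\mathcal B$ is uniformly analytic on $K_r$. Each player's message will encode six complex reply maps, with complex weights that sum to one. In expectation, this weighted combination acts on holomorphic functions as the true reply map does. We first prepare the public parameters.

Let $\Omega_t=\{z\in\mathbb C^d:\operatorname{dist}(z,K_r)<t\}$, and let $\|\cdot\|_t$ be the supremum norm on $\Omega_t$. Fix $\rho>0$ such that the members of $\mathcal B$ are holomorphic and uniformly bounded on $\Omega_{3\rho}$. Let $E$ be the Banach space of bounded holomorphic maps $\Omega_\rho\to\mathbb C^d$, with norm $\|\cdot\|=\|\cdot\|_\rho$. Put $\theta^\dagger(z)=\overline{\theta(\overline z)}$, and call $\theta$ *real* if $\theta^\dagger=\theta$. Finally, let $\mathcal U(t)=\operatorname{conv}\mathcal B+B(t)\subset E$.

**Lemma 2.** For some $\sigma>0$, the fixed point $u(\cdot)$ extends holomorphically to $\mathcal U(4\sigma)$. On $\mathcal U(4\sigma)^2$, the functions
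$$(\theta',\theta)\mapsto p\big(a\,|\,\theta'(u(\theta))\big),\qquad a\in A,$$
are holomorphic and bounded, have real parts at least $c$, and sum to one. Applying $\dagger$ to both arguments conjugates their values.

*Proof.* Let $b\in\operatorname{conv}\mathcal B$ and $\|\theta-b\|<4\sigma$. The matrix $G=(I-Db(u(b)))^{-1}$ has norm at most $1/\gamma$. The map $z\mapsto z-G(z-\theta(z))$ moves $u(b)$ by at most $4\sigma/\gamma$. By Cauchy's estimates, its derivative has norm at most $C(t+\sigma)$ on the ball $|z-u(b)|\le t$, where $t\le\rho/2$.

Fix a small $t$ and then $\sigma\le\gamma t/16$. The map is then a $\frac12$-contraction of that ball. Its fixed point $u(\theta)$ lies within $8\sigma/\gamma$ of $u(b)$ and is holomorphic in $\theta$, being a uniform limit of holomorphic iterates. By (1), another choice of $b$ gives a fixed point in the same ball, hence the same point. Uniqueness also gives $u(\theta^\dagger)=\overline{u(\theta)}$.

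Finally, $\theta'(u(\theta))$ lies within $C\sigma$ of $K_r$. The remaining claims follow from Assumption 2 after decreasing $\sigma$. ∎

**Lemma 3.** There are a probability vector $(\pi_k)_{k\ge1}$, a constant $C_0\ge1$, real maps $\psi_k\in E$ with $\|\psi_k\|\le C_0$, and real-valued linear functionals $\beta_k$ with the following property. Every real bounded holomorphic $f:\Omega_{2\rho}\to\mathbb C^d$ satisfies
$$f=\sum_k\pi_k\beta_k(f)\psi_k\ \text{ in }E,\qquad|\beta_k(f)|\le\|f\|_{2\rho}.$$

*Proof.* This is the classical nuclearity of restriction. Let $\mathcal H_t$ be the real Hilbert space of real square-integrable holomorphic maps on $\Omega_t$. For $t'<t$, the mean-value property bounds the point evaluations of $\mathcal H_t$ uniformly on $\Omega_{t'}$. By Bessel's inequality, the restriction $\mathcal H_t\to\mathcal H_{t'}$ is Hilbert–Schmidt.

The restriction $\mathcal H_{2\rho}\to\mathcal H_{3\rho/2}$ is a product of two such operators, so its singular values are summable. Unit vectors of $\mathcal H_{3\rho/2}$ are uniformly bounded on $\Omega_\rho$. Rescaling the singular value decomposition gives the expansion. ∎

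Let $\eta\in(0,1]$ be a small constant, to be fixed in Theorem 1, and put $\kappa=\eta\sigma/(4eC_0)$. By Montel's theorem, there is a finite set $\mathcal N\subset\mathcal B$ that is $\kappa/2$-dense in $\mathcal B$ for $\|\cdot\|_{2\rho}$. For $b\in\mathcal B$, define a probability vector on $\mathcal N$ by
$$g(\hat b|b)\propto\max\{0,\ \kappa-\|b-\hat b\|_{2\rho}\}.$$
For $\theta=(\theta_1,\dots,\theta_m)\in\mathcal U(4\sigma)^m$, write $P_j(a|\theta)=p(a\,|\,\theta_j(u(\bar\theta)))$. At the true inputs, this equals $p(a|x_j^*)$.

---

**Algorithm 1: Differentially-private exact equilibrium play**

**a) Sharing.** Every player $i$ does the following.

1. Draw a secret $\hat b\sim g(\cdot|b_i)$. With probability $1/(1+\eta)$, set $y_i=\hat b$. Otherwise draw $y_i$ uniformly from $\mathcal N$.
2. Draw the following independently: $y_i'$ uniformly from $\mathcal N$; an integer $\ell\ge1$ with probability $2^{-\ell}$; indices $k_1,\dots,k_\ell$ from $\pi$; and $w_1,\dots,w_\ell$ uniformly from the complex unit circle.
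3. Draw a sign $\varsigma\in\{-1,1\}$ with mean $\prod_{t=1}^\ell\big(\beta_{k_t}(b_i-\hat b)/(2\kappa)\big)$.
4. Broadcast $y_i$, $\varsigma$ and the variables of step 2.

The message determines
$$z=\frac{\sigma}{C_0\ell}\sum_{t=1}^\ell w_t\psi_{k_t},\qquad\omega=\frac{\varsigma\,(\eta\ell/e)^\ell}{\ell!\;w_1\cdots w_\ell},$$
and a complex measure on $E$ with at most six atoms,
$$\mu_i=\big((1+\eta)\delta_{y_i}-\eta\delta_{y_i'}\big)*\Big((1-\operatorname{Re}\omega)\delta_0+\tfrac{\omega}2\delta_z+\tfrac{\overline\omega}2\delta_{z^\dagger}\Big). \tag{3}$$

**b) Playing.** For $j=1,\dots,m$, do the following.

1. For $T\subset[m]\setminus\{j\}$, let $\mu^T$ be the product measure with factors $\mu_i$ for $i\in T\cup\{j\}$ and $\delta_{y_i}$ for the other $i$. Define, and evaluate only when needed,
$$R_T(a)=\frac{\int P_j(a|\theta)\prod_{i<j}P_i(a_i|\theta)\,d\mu^T}{\int\prod_{i<j}P_i(a_i|\theta)\,d\mu^T},\qquad\Delta_S=\sum_{T\subset S}(-1)^{|S\setminus T|}R_T. \tag{4}$$
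2. Choose $k\in\{1,\dots,m-1\}$ with probability $8^{-k}$, pick a uniform $k$-element set $S\subset[m]\setminus\{j\}$, and set
$$\hat R=R_\emptyset+8^k\binom{m-1}k\Delta_S .$$
With the remaining probability, set $\hat R=R_\emptyset$.
3. Draw player $j$'s action $a_j$ from $\hat R$.

---

Part b) uses only public data. One player can run it, or all players can run it with a common public seed.

### A. Exactness Analysis

We must show that the denominators in (4) never vanish, that $\hat R$ is a probability vector, and that the resulting law is correct. We begin with a single message.

**Lemma 4.** The measure $\mu_i$ has total mass one and satisfies $\|\mu_i-\delta_{y_i}\|\le8\eta$. Its atoms lie within distance $\sigma$ of $\mathcal B$, and the atoms $\theta$ and $\theta^\dagger$ carry conjugate weights. For every bounded holomorphic function $h$ on $\mathcal U(4\sigma)$,
$$\mathbb E\int h\,d\mu_i=h(b_i).$$

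*Proof.* We have $\|z\|\le\sigma$, and $|\omega|\le\eta$ because $\ell!\ge(\ell/e)^\ell$. Hence $\|\mu_i-\delta_{y_i}\|\le(1+2\eta)^2-1\le8\eta$. The other structural claims can be read from (3).

Condition on $\hat b$. The two factors in (3) are then independent, and the first has mean $\delta_{\hat b}$. By Cauchy's formula on the torus,
$$\mathbb E_w\frac{h(\hat b+z)-h(\hat b)}{w_1\cdots w_\ell}=\Big(\frac\sigma{C_0\ell}\Big)^\ell D^\ell h(\hat b)[\psi_{k_1},\dots,\psi_{k_\ell}].$$
Now average over $\varsigma$, over the indices using Lemma 3, and over $\ell$. The choice of $\kappa$ gives
$$2^{-\ell}\,(\eta\ell/e)^\ell\,(2\kappa)^{-\ell}\,\big(\sigma/(C_0\ell)\big)^\ell=1 .$$
With $f=b_i-\hat b$, which satisfies $\|f\|\le\kappa<\sigma$, we obtain
$$\mathbb E\big[\omega\,(h(\hat b+z)-h(\hat b))\big]=\sum_{\ell\ge1}\frac{D^\ell h(\hat b)[f,\dots,f]}{\ell!}=h(b_i)-h(\hat b).$$
The pair $(\overline\omega,z^\dagger)$ has the same law as $(\omega,z)$, which completes the proof. ∎

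The next two lemmas concern a general mean-field system. Let $V$ be a convex set of diameter at most $D_0$ in a complex Banach space. Let $\Psi$ and $H$ be holomorphic on $V+B(2\sigma)$ and bounded by $M$. For $i\in[n]$, let $y_i\in V$, and let $\nu_i$ be a finitely supported complex measure on $V$ with $\|\nu_i\|\le q$. Define
$$Z[H]=\int H(\bar v)\,e^{n\Psi(\bar v)}\prod_{i=1}^n(\delta_{y_i}+\nu_i)(dv_i).$$

**Lemma 5.** There is $q_0>0$, depending only on $M,\sigma,D_0$ and not on $n$, such that $q\le q_0$ implies $Z[1]\ne0$ and $|Z[H]/Z[1]|\le2M$.

*Proof.* We integrate out one variable at a time. For $0\le k\le n$, put
$$O_k(t)=(1-k/n)V+B(t),\qquad\sigma_k=\sigma\big(1-k/(2n)\big).$$
These sets are convex, and $O_{k+1}(t)+V/n\subset O_k(t)$. On $O_k(\sigma_k)$, define
$$Z_k(x)=\int\exp\Big(n\Psi\Big(x+\frac{v_1+\dots+v_k}n\Big)\Big)\prod_{i\le k}(\delta_{y_i}+\nu_i)(dv_i).$$
By Cauchy's estimates, there is $\Lambda=\Lambda(M,\sigma)$ such that $\|D\Psi\|\le\Lambda/2$ and $\|D^2\Psi\|\le\Lambda\sigma^{-1/2}/2$ on $O_0(\sigma)$.

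We claim that $Z_k=e^{n\Psi_k}$ for a holomorphic $\Psi_k$ satisfying
$$\|D\Psi_k\|\le\Lambda,\qquad\|D^2\Psi_k\|\le\Lambda(\sigma_k-t)^{-1/2}\qquad\text{on }O_k(t),\quad0<t<\sigma_k. \tag{5}$$
This holds for $k=0$. Suppose that it holds for all $k<l$. For such $k$ and $x\in O_{k+1}(\sigma_k)$, set
$$X(x,v)=n\big[\Psi_k(x+v/n)-\Psi_k(x+y_{k+1}/n)\big],$$
$$G_k(x)=\operatorname{Log}\Big(1+\int e^{X(x,v)}\,\nu_{k+1}(dv)\Big).$$
By (5), we have $|X|\le\Lambda D_0$ and $\|D_xX\|\le\Lambda D_0(\sigma_k-t)^{-1/2}$ on $O_{k+1}(t)$. Require $qe^{\Lambda D_0}\le1/2$, so that $G_k$ is well defined, and put $q'=2q\Lambda D_0e^{\Lambda D_0}$. On $O_{k+1}(t)$,
$$\|DG_k\|\le q'(\sigma_k-t)^{-1/2},\qquad\|D^2G_k\|\le3q'(\sigma_k-t)^{-3/2}.$$
The second bound follows from the first by Cauchy's estimate on a ball of radius $(\sigma_k-t)/2$.

Since $Z_{k+1}(x)=Z_k(x+y_{k+1}/n)\,e^{G_k(x)}$, we may take
$$\Psi_l(x)=\Psi\Big(x+\frac1n\sum_{i=1}^ly_i\Big)+\frac1n\sum_{k<l}G_k\Big(x+\frac1n\sum_{i=k+2}^ly_i\Big).$$
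For $x\in O_l(t)$, the argument of $G_k$ lies in $O_{k+1}(t)$. Moreover, $\sigma_k-t=(\sigma_l-t)+\sigma(l-k)/(2n)$. Comparing sums with integrals gives
$$\frac1n\sum_{k<l}(\sigma_k-t)^{-1/2}\le\frac3{\sqrt\sigma},\qquad\frac1n\sum_{k<l}(\sigma_k-t)^{-3/2}\le\frac4\sigma(\sigma_l-t)^{-1/2}.$$
Thus (5) holds for $l$ once $3q'/\sqrt\sigma$ and $12q'/\sigma$ are at most $\Lambda/2$. These conditions do not involve $n$. We conclude that $Z[1]=Z_n(0)\ne0$.

For complex $\zeta$ with $|\zeta|\le1/(2M)$, apply this conclusion to $\Psi+n^{-1}\operatorname{Log}(1+\zeta H)$, which is bounded by $M+1$. After decreasing $q_0$, we get $Z[1]+\zeta Z[H]\ne0$ for all such $\zeta$. This bounds the ratio. ∎

For $T\subset[n]$, let $R_T$ be the ratio $Z[H]/Z[1]$ with $\nu_i$ replaced by $0$ for $i\notin T$. Define $\Delta_S$ as in (4).

**Lemma 6.** There are $q_1,C>0$, depending only on $M,\sigma,D_0$, such that for $q\le q_1$ and $|S|=k\ge1$,
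$$|\Delta_S|\le C\,(Cqk/n)^k .$$

*Proof.* Part I: the factor $q^k$. Multiply each $\nu_i$, $i\in S$, by a complex number $t_i$. By Lemma 5, $\Delta_S$ is holomorphic and bounded by $2^{k+1}M$ for $|t_i|\le q_0/q$. It vanishes when some $t_i=0$, because the terms $T$ and $T\cup\{i\}$ then cancel. Schwarz's lemma in each variable gives
$$|\Delta_S|\le2M(2q/q_0)^k. \tag{6}$$
This suffices if $k/n\ge s_0$, where $s_0=\sigma/(D_0+2\sigma)$.

Part II: the factor $(k/n)^k$. Suppose that $k/n<s_0$. Write $v_i=y_i+\zeta_i$ and $\bar\zeta=k^{-1}\sum_{i\in S}\zeta_i$. For complex $s$ with $|s|<s_0$, define
$$\Psi^s(\zeta)=\frac{\Psi(\bar y+s\zeta)-\Psi(\bar y)}s,\qquad H^s(\zeta)=H(\bar y+s\zeta),$$
where the singularity at $s=0$ is removable. Both functions are bounded on $B(D_0+2\sigma)$ by a constant depending only on $M,\sigma,D_0$.

They define a mean-field system in the $k$ variables $\zeta_i$, $i\in S$. Let $\Delta_S(s)$ be its alternating sum. Then $\Delta_S(k/n)=\Delta_S$. By Lemma 5 and (6), applied to the new system, $\Delta_S(s)$ is holomorphic and bounded by $C(Cq)^k$. By Schwarz's lemma, it remains to show that $\Delta_S(s)$ vanishes to order at least $k$ at $s=0$.

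Call a multilinear form in $\zeta_{i_1},\dots,\zeta_{i_p}$, with repeated indices allowed, a *monomial of degree $p$*. Taylor expansion gives
$$k\Psi^s(\bar\zeta)=\sum_{i\in S}D\Psi(\bar y)\zeta_i+W,$$
where $W$ is a sum of monomials of degrees $p\ge2$, each multiplied by $s^{p-1}$. Likewise, $H^s(\bar\zeta)$ is a sum of monomials of degrees $p\ge0$, each multiplied by $s^p$.

Absorb the factor $e^{D\Psi(\bar y)\zeta_i}$ into the $i$th measure, and normalize that measure to have mass one. This is possible for small $q_1$. As formal power series in $s$,
$$R_T=\sum_{N\ge0}\frac1{N!}\operatorname{Cum}_T(H^s,\underbrace{W,\dots,W}_N).$$
Here $\operatorname{Cum}_T$ is the joint cumulant under the normalized product measure, with $\zeta_i=0$ for $i\notin T$.

Expand each cumulant into monomials of degrees $p_0,\dots,p_N$. Such a term carries the power $s^{p_0+\sum_{l\ge1}(p_l-1)}$. Let $I$ be the set of indices that occur in it. The term is zero unless $I\subset T$, and it has the same value for all $T\supset I$. Therefore only terms with $I=S$ survive in $\Delta_S(s)$.

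A joint cumulant also vanishes if its arguments split into two nonempty groups with no common index. This holds for complex product measures too, since the logarithm of the generating function is then a sum. In a surviving term, the monomials can thus be ordered, starting with the one from $H^s$, so that each later one shares an index with an earlier one. Hence
$$k=|I|\le p_0+\sum_{l\ge1}(p_l-1),$$
which is the required order of vanishing. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal B$ be uniformly analytic on $K_r$. There is $\eta>0$, independent of $m$, such that Algorithm 1 is well defined and achieves exact play for every $m\ge2$. In expectation, it uses $O(1)$ solutions of $d$-dimensional fixed-point equations, function evaluations and arithmetic operations per player.

*Proof.* Part I: $\hat R$ is a probability vector. Fix the messages, the index $j$ and the actions $a_1,\dots,a_{j-1}$. Put $n=m-1$. We write (4) as a mean-field system.

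Let $E'$ be the Banach space of bounded holomorphic functions on $\mathcal U(4\sigma)$. For $i\ne j$, map each atom $\theta$ of $\mu_i$ to $v_i=(\theta,\lambda)\in E\times E'$, where
$$\lambda(x)=\operatorname{Log}p\big(a_i\,|\,\theta(u(x))\big)\ \text{ if }i<j,\qquad\lambda=0\ \text{ if }i>j.$$
By Lemmas 2 and 4, these points lie in the bounded convex set
$$V=\big(\operatorname{conv}\mathcal B+\{\|\theta\|\le\sigma\}\big)\times\{\|\lambda\|\le C\}.$$
Give $E\times E'$ the maximum norm. For $(x,\lambda)\in V+B(2\sigma)$ and an atom $\theta$ of $\mu_j$, put $x_\theta=(nx+\theta)/m\in\mathcal U(3\sigma)$. When $(x,\lambda)=\bar v$, the point $x_\theta$ is the average of all $m$ maps, and the product over $i<j$ in (4) equals $e^{n\lambda(x_\theta)}$.

By Cauchy's estimate, $\lambda$ is $C$-Lipschitz on $\mathcal U(3\sigma)$. Since $\|x_\theta-x_{y_j}\|\le C/m$, the quantity
$$Y_\theta=\exp\big(n\lambda(x_\theta)-n\lambda(x_{y_j})\big)$$
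is bounded by a constant. By Lemma 4, $Y=\int Y_\theta\,\mu_j(d\theta)$ equals $1+O(\eta)$. For small $\eta$, the functions
$$\Psi=\lambda(x_{y_j})+\frac{\operatorname{Log}Y}n,\qquad H=\frac1Y\int Y_\theta\;p\big(a\,|\,\theta(u(x_\theta))\big)\,\mu_j(d\theta)$$
are therefore holomorphic on $V+B(2\sigma)$ and bounded by a constant.

With these functions and the images of the $\mu_i$, the ratios of the mean-field system are exactly the $R_T(a)$ of (4), and we may take $q=8\eta$. By Lemma 5, the denominators are nonzero. The ratios are real by conjugation symmetry, and they sum to one over $a$ by Lemma 2. Hence $\hat R$ is real and sums to one.

Furthermore, $R_\emptyset(a)=P_j(a|y_1,\dots,y_m)+O(\eta)\ge c-C\eta$. Lemma 6 and the bound $\binom nk\le(en/k)^k$ give
$$8^k\binom nk|\Delta_S(a)|\le C(C\eta)^k .$$
Thus $\hat R>0$ once $\eta$ is below a constant that does not depend on $m$.

Part II: the law is exact. By Möbius inversion, the mean of $\hat R$ over the choice of $S$ is
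$$\sum_{S\subset[m]\setminus\{j\}}\Delta_S=R_{[m]\setminus\{j\}}.$$
For $T=[m]\setminus\{j\}$, the measure $\mu^T$ is $\mu_1\otimes\dots\otimes\mu_m$ for every $j$, and it has mass one. The conditional probabilities of the successive actions therefore telescope:
$$\mathbb P[a_1,\dots,a_m\mid\text{messages}]=\int\prod_{j=1}^mP_j(a_j|\theta)\;\mu_1(d\theta_1)\cdots\mu_m(d\theta_m). \tag{7}$$
The integrand is bounded and holomorphic in each $\theta_i$, and the messages are independent. Applying Lemma 4 to one variable at a time shows that the mean of (7) is $\prod_jp(a_j|x_j^*)$.

Part III: the work. A set $S$ of size $k$ involves at most $6^{k+1}$ configurations of atoms, each with one fixed-point equation. The sums for all $T\subset S$ have $O(7^k)$ terms together. Players outside $S\cup\{j\}$ enter only through the counts of the values $y_i$ and of the pairs $(y_i,a_i)$, $i<j$. These counts form a table of fixed size that is updated as $j$ advances. Each atom involves $O(1)$ of the maps $\psi_1,\psi_2,\dots$ in expectation. The expected work per player is thus at most $C\sum_kk^C(7/8)^k<\infty$. ∎

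**Remark 2.** Exactness refers to the overall law of play, averaged over the privacy noise. By Proposition 1, it cannot in general hold conditionally on the transcript. As in [1], the players are assumed to follow the algorithm. The operation count treats arithmetic and fixed-point solutions as exact. The constants depend on $\mathcal B$ and $p$, and they may be large.

### B. Privacy Analysis for Algorithm 1

**Theorem 2.** Under the conditions of Theorem 1, suppose that one player's input changes from $b$ to $b'$. The messages and all $m$ actions of Algorithm 1 jointly satisfy (2) with
$$\epsilon=\min\Big\{\ln\frac{8|\mathcal N|}\eta,\ C\|b-b'\|_{2\rho}\Big\}.$$
In particular, $\sup_m\epsilon_m^*(\mathcal B)<\infty$.

*Proof.* The other messages are independent of this player's input, and part b) is post-processing. It therefore suffices to examine one message. Condition on the variables of step 2, whose law does not depend on $b$. The rest of the message takes the value $(y,\varsigma)$ with probability
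$$\sum_{\hat b\in\mathcal N}g(\hat b|b)\;\frac{\mathbf 1\{y=\hat b\}+\eta/|\mathcal N|}{1+\eta}\cdot\frac12\Big(1+\varsigma\prod_{t=1}^\ell\frac{\beta_{k_t}(b-\hat b)}{2\kappa}\Big). \tag{8}$$
When $g(\hat b|b)>0$, every factor of the last product lies in $[-\frac12,\frac12]$. Hence (8) lies between $\eta/(8|\mathcal N|)$ and $1$, which gives the first bound.

Clipping those factors to $[-\frac12,\frac12]$ does not change (8). The clipped product is Lipschitz in $b$ with constant $\ell2^{1-\ell}/(2\kappa)\le1/(2\kappa)$. The weights $g(\hat b|b)$ are also Lipschitz, because their normalizing sum is at least $\kappa/2$. So (8) is Lipschitz in $b$. It is bounded below, so its logarithm is Lipschitz too. ∎

This loss cannot tend to zero as $m$ grows, and its linear dependence on the distance cannot be improved. Equilibrium play itself reveals that much.

**Proposition 2.** Let $b$ be differentiable at $u(b)$, let $Db(u(b))v\ne0$, and suppose that $b+tv\in\mathcal B$ for small $|t|$. Consider any mechanism with exact play, with or without a mediator. Suppose that the actions of players $2,\dots,m$ satisfy (2) for the games $(b+tv,b,\dots,b)$ and $(b,\dots,b)$. Then $\epsilon\ge c|t|$ for all $m\ge2$ and all small $|t|$, where $c$ may depend on $b$ and $v$.

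*Proof.* The average reply map changes by $tv/m$. The common strategy of players $2,\dots,m$ therefore changes by
$$\frac tm\,(I-Db)^{-1}Db\,v+o(t/m),$$
with derivatives taken at $u(b)$. This has norm at least $c|t|/m$. A strategy is the mean of its action distribution, so some action becomes more likely by a factor of at least $1+c|t|/m$. The event that all $m-1$ players choose it becomes more likely by a factor of at least $(1+c|t|/m)^{m-1}$. ∎

The same algorithm applies to continuous decisions, and it can keep the final actions unpublished.

**Corollary 1.** Under the conditions of Theorem 1, fix $\alpha>0$. With a budget independent of $m$, the players can obtain mutually independent decisions $\hat x_j\in K$ such that
$$\mathbb E\hat x_j=x_j^*,\qquad\mathbb E|\hat x_j-x_j^*|^2\le\alpha .$$
If $K$ is a simplex and each player secretly draws a vertex according to $\hat x_j$, these vertices form an exact sample of the mixed equilibrium.

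*Proof.* Replace $p(\cdot|x)$ by the law of the average of $N\ge(\operatorname{diam}K)^2/\alpha$ independent draws from it. Assumption 2 still holds, so Theorems 1 and 2 apply. On a simplex, the probability of each vertex is affine in $\hat x_j$, which gives the last claim. ∎

## IV. Necessity of Analyticity

For $r'>0$, let $\mathcal B[r']$ consist of $\mathcal B$ and the constant maps with values in $K_{r'}$. A constant map describes a player who ignores the others. We show that a private algorithm can respond only weakly to rapid oscillations in the average input of such players.

**Lemma 7.** Consider an $\epsilon$-differentially private algorithm. Draw the inputs of $N$ players other than player 1 independently, and fix the remaining inputs. For each of these $N$ players, let $\varphi_i$ be a complex function of its input with $|\varphi_i|\le1$ and $|\mathbb E\varphi_i|\le\frac12$. Then
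$$\Big|\mathbb E\Big[a_1\prod_i\varphi_i\Big]\Big|\le C\exp(-Ne^{-\epsilon}/2).$$

*Proof.* By (2) and independence, $\mathbb P[b_i\in F,\ \mathcal O\in O]\ge e^{-\epsilon}\,\mathbb P[b_i\in F]\,\mathbb P[\mathcal O\in O]$ for all measurable $F$ and $O$. So the law of $b_i$ given $\mathcal O$ almost surely dominates $e^{-\epsilon}$ times its prior. It follows that
$$|\mathbb E[\varphi_i|\mathcal O]|\le(1-e^{-\epsilon})+e^{-\epsilon}/2=1-e^{-\epsilon}/2 .$$
By Lemma 1, the conditional expectation of $a_1\prod_i\varphi_i$ factors. The claim follows because $a_1$ is bounded. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold.

1. We have $\sup_m\epsilon_m^*(\mathcal B[r'])<\infty$ for every $r'>0$ if and only if $\mathcal B$ is uniformly analytic on every compact subset of $K^\circ$.
2. If some $b\in\mathcal B$ is not infinitely differentiable on $K^\circ$, then for some $r'>0$,
$$\limsup_{m\to\infty}\frac{\epsilon_m^*(\mathcal B[r'])}{\ln m}\ge1 .$$

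*Proof.* Sufficiency in statement 1 follows from Theorems 1 and 2, because $\mathcal B[r']$ satisfies Assumption 1 with $\min\{r,r'\}$ in place of $r$.

For the other claims, fix $u_0\in K^\circ$ and put $Q_t=u_0+[-t,t]^d$. Choose $\tau,r'>0$ with $Q_{5\tau}\subset K_{r'}$, and an integer $J\ge2$ with $\operatorname{diam}K\le(J-1)\tau$. Fix $b\in\mathcal B$. No constant below depends on $b$.

Let $m=Jn$ and $N=(J-1)n$. Give the first $n$ players the input $b$, and give the others constant inputs $v_i$ with average $v$. The equilibrium average $U(v)$ and player 1's strategy $h(v)=b(U(v))$ satisfy
$$U(v)=\frac{h(v)+(J-1)v}J. \tag{9}$$
Neither function depends on $n$, and both are Lipschitz by (1). Take an algorithm with exact play and budget $\epsilon=\epsilon_m^*(\mathcal B[r'])+1$, assumed finite. Exact play gives $\mathbb E[a_1|(v_i)]=h(v)$. Write $\mathcal E=\exp(-Ne^{-\epsilon}/2)$.

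Part I: Fourier decay. Fix a smooth cutoff $\chi$ that equals one on $Q_{3\tau}$ and is supported in $Q_{4\tau}$. Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $[-\tau,\tau]^d$. Define
$$F(v)=h(v)\,\mathbb E\chi(v-\bar\zeta).$$
Such repeatedly convolved cutoffs are a standard device for testing analyticity [19]. The function $F$ equals $h$ on $Q_{2\tau}$, is supported in $Q_{5\tau}$, and is Lipschitz uniformly in $N$. Its Fourier transform is
$$\hat F(\xi)=\int\chi(x)e^{-\mathrm i\xi\cdot x}\;\mathbb E\Big[h(x+\bar\zeta)\prod_ie^{-\mathrm i\xi\cdot\zeta_i/N}\Big]dx.$$
Put $R_0=2N/\tau$. If $|\xi|_\infty\ge R_0$, then $|\mathbb Ee^{-\mathrm i\xi\cdot\zeta_i/N}|\le\frac12$. Lemma 7, with inputs $v_i=x+\zeta_i$, gives
$$|\hat F(\xi)|\le C\mathcal E\qquad\text{for }|\xi|_\infty\ge R_0. \tag{10}$$

Part II: polynomial approximation. Let $\Phi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. Put $\Phi_R=R^d\Phi(R\,\cdot)$. For $R\ge R_0$, Lipschitz continuity and (10) give
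$$|F-F*\Phi_{R_0}|\le|F-F*\Phi_R|+|F*(\Phi_R-\Phi_{R_0})|\le C/R+CR^d\mathcal E .$$
Choose $R=R_0\mathcal E^{-1/(d+1)}$.

The function $F*\Phi_{R_0}$ is entire and bounded by $CN^de^{CN|\operatorname{Im}z|}$. By Cauchy's estimates, its Taylor polynomial at $u_0$ of degree $C'N$ approximates it within $e^{-N}$ on $Q_{2\tau}$, for a large constant $C'$. We obtain polynomials $T_n$ of degree at most $Cn$ such that
$$\sup_{Q_{2\tau}}|h-T_n|\le Cn^d\exp(-cne^{-\epsilon}). \tag{11}$$

Part III: regularity of $h$. We use the inequalities of Bernstein and Markov [20], one variable at a time. Let a polynomial of degree $k$ be bounded by one on a given cube. For each $t>0$, it is bounded by $e^{tk}$ on a complex neighborhood of the cube that depends only on $t$. Its derivatives of order $l$ are bounded by $(Ck^2)^l$ on the cube.

If the budgets are bounded, then (11) decays exponentially. The series $T_1+\sum_n(T_{n+1}-T_n)$ then converges uniformly on a complex neighborhood of $Q_{2\tau}$. So $h$ extends holomorphically, with a neighborhood and a bound independent of $b$.

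If instead $\epsilon\le\alpha\ln m$ for some $\alpha<1$ and all large $m$, then (11) is at most $Cn^d\exp(-cn^{1-\alpha})$. Every differentiated series converges, so $h$ is infinitely differentiable in the interior of $Q_{2\tau}$.

Part IV: regularity of $b$. By (9), $U$ has the same regularity as $h$. It has the Lipschitz inverse
$$U^{-1}(u)=u+\frac{u-b(u)}{J-1}$$
near $u_0$, and $U^{-1}(u_0)\in Q_\tau$. The derivative of $U$ at that point therefore has a uniformly bounded inverse.

If the budgets are bounded, the holomorphic inverse function theorem extends $U^{-1}$, and hence $b$, to a complex ball about $u_0$. The radius and the bound are independent of $b$. Extensions on overlapping balls with real centers agree by the identity theorem. Covering a compact set by finitely many such balls proves statement 1.

If the upper limit in statement 2 is less than one, the smooth inverse function theorem makes $b$ infinitely differentiable near $u_0$. Choosing $u_0$ where this fails proves statement 2. ∎

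**Remark 3.** The converse uses only the mean of one player's action. In the setting of statement 1, a bounded budget for that single mean therefore implies a bounded budget for the entire joint law.

## V. Examples

### A. Route Choice

Let $K$ be the simplex of distributions over $d+1$ routes, and let
$$f_i(x_i,\bar x)=x_i^T(\xi_i+\Xi\bar x)+\tau_i\sum_a[x_i]_a\ln[x_i]_a .$$
The congestion matrix $\Xi$ is public, symmetric and positive definite. The private parameters $(\xi_i,\tau_i)$ range over a compact set with $\tau_i>0$. The entropy term is the one that underlies logit equilibria [21].

The reply $b_i(u)$ is the minimizer over $x\in K$ of
$$x^T(\xi_i+\Xi u)+\frac{x^T\Xi x}{2m}+\tau_i\sum_a[x]_a\ln[x]_a .$$
Comparing the minimizers for $u$ and $u'$ gives $(b_i(u)-b_i(u'))^T\Xi(u-u')\le0$. The minimizer is interior, and it is analytic in $(u,\xi_i,\tau_i,1/m)$ by the implicit function theorem. By compactness, with $1/m$ ranging over $[0,1]$, these maps form one uniformly analytic family. It satisfies Assumption 1 in the inner product given by $\Xi$.

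Hence, for any strength of congestion, the drivers can choose routes with exactly the equilibrium joint law, at a budget that does not depend on their number.

### B. Capacity Limits

Let $K=[0,1]$ and $A=\{0,1\}$. Let $\mathcal B_0$ consist of the constants $\frac14$ and $\frac34$ and the map
$$b(u)=\min\{\tfrac12,\ \max\{\tfrac14,\ 1-u\}\}.$$
This is a linear reply cut off by capacity limits, as in the Cournot example of [1].

**Proposition 3.** Under Assumptions 1 and 2, every finite family $\mathcal B$ satisfies $\epsilon_m^*(\mathcal B)\le\ln m+C$. For $m$ divisible by four,
$$\epsilon_m^*(\mathcal B_0)\ge\ln m-\ln\ln m-C .$$

*Proof.* For the upper bound, each player reports $y_i=b_i$ with probability $1/(1+\eta)$, and a uniform element of $\mathcal B$ otherwise. The budget is $\ln(1+|\mathcal B|/\eta)$. Put $\mu_i=(1+\eta)\delta_{y_i}-\eta\,\mathrm{Unif}(\mathcal B)$, so that $\mathbb E\mu_i=\delta_{b_i}$. With these measures, the right side of (7) sums to one over action profiles and has the correct mean.

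By (1), changing one input changes the integrand by a factor of at most a constant $C_1$. The integral is therefore at least $2-(1+2C_1\eta)^m$ times the integrand at $(y_1,\dots,y_m)$. This is positive for $\eta=1/(4C_1m)$, so the players can sample from it.

For the lower bound, let $m=2n$ with $n$ even. Give the first $n$ players the input $b$. Give each of the others $\frac14$ or $\frac34$ by independent fair coins, and let $X$ count the inputs equal to $\frac34$. Solving for the equilibrium gives
$$x_1^*=\frac12-\frac{\max\{0,\ X-n/2\}}{6n}.$$
The second difference of the numerator in $X$ equals one at a single point and vanishes elsewhere. Two summations by parts yield
$$\big|\mathbb E[a_1(-1)^X]\big|=\frac{2^{-n}}{6n}\binom{n-2}{n/2-1}\ge cn^{-3/2}.$$
Lemma 7 now gives $ne^{-\epsilon}\le3\ln n+C$, which is the claimed bound. ∎

## VI. Conclusions

Under unrestricted adjacency, a finite privacy budget prevents players from converging to their equilibrium strategies, but it does not prevent them from playing those strategies exactly. In uniformly analytic aggregative games with interior equilibria, one private message per player suffices, and neither the budget nor the expected work per player grows with the population. When constant replies are admitted, analyticity is also necessary for a bounded budget. The best constants remain open, as does the optimal growth of the budget for infinite non-analytic families.
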